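# Conditional Lower Bounds on Parallel Time for Quadratic, Linear and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative methods minimize a quadratic with condition number $\kappa$ over the nonnegative orthant in about $\sqrt\kappa$ parallel steps. Interior methods solve linear and semidefinite programs of order $n$ in about $\sqrt n$ parallel steps. We give conditional lower bounds for all Boolean circuits that solve these problems, with full access to the data.

Every circuit of size $S$ and depth $D$ is encoded in a quadratic program with quasipolynomially many variables and $\kappa=O(D^2\log^{12}S)$. Consequently, for solvers of quasipolynomial size whose depth is polylogarithmic in the dimension and the accuracy, the infimal exponent of $\kappa$ is either $1/2$ or $0$. It is $0$ exactly when the depth of every circuit can be reduced to an arbitrarily small power of itself, up to polylogarithmic factors and at quasipolynomial cost.

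We then assume that some computations with polylogarithmic memory, for instance repeated modular squaring, admit no polynomial speedup with polynomial work. Under this assumption, polynomial size circuits cannot achieve an exponent of $n$ below $1/2$ for semidefinite programs, which is sharp, or below $1/3$ for linear programs.

## 1 Introduction

The least 2-norm solution of a solvable linear program $\min cx$ s.t. $Ax\ge b$, $x\ge0$ can be recovered, for all small $\epsilon>0$, from the exterior penalty problem [Mangasarian & Meyer, 1979, Mangasarian, 1984]

$$\min_{u,v}\ \tfrac12\|A^tu+v-c\|^2-\epsilon bu\quad s.t.\ (u,v)\ge0 \tag{1}$$

This problem has the form

$$\min_z\ \langle z,Mz\rangle+2\langle q,z\rangle\quad s.t.\ z\ge0 \tag{2}$$

Two kinds of methods compete on it. The speed of iterative methods, such as successive overrelaxation [Mangasarian, 1977], depends on conditioning. If $M$ is positive definite with condition number $\kappa$, as it is after a proximal term is added, accelerated methods take $O(\sqrt\kappa)$ iterations per digit [Nesterov, 1983].

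The interior method of [Setiono, 1990] instead applies Newton steps to a logarithmic barrier for the $n$ nonnegativity constraints. Its analysis reduces the barrier parameter by a factor $1-\Theta(1/\sqrt n)$ per step. The same factor gives the bound of $O(\sqrt n)$ iterations per digit for linear programs [Renegar, 1988] and semidefinite programs [Nesterov & Nemirovskii, 1994]. For linear programs, $n$ can be replaced by the rank up to logarithms [Lee & Sidford, 2019].

An iteration of either kind consists of linear algebra, which takes polylogarithmic time on polynomially many processors. The two square roots therefore account for almost all of the parallel running time. We ask whether any method can lower them, and we prove the following.

- A method for (2) with parallel time $\kappa^\alpha$, $\alpha<1/2$, up to polylogarithmic factors and with quasipolynomial work, exists if and only if all circuits admit arbitrarily large polynomial reductions in depth at quasipolynomial cost (Theorem 13).
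- Suppose that computations with polylogarithmic memory admit no general polynomial speedup (Assumption 2). Then no method with polynomial work has exponent of $n$ below $1/2$ for semidefinite programs, or below $1/3$ for linear programs (Theorem 16). This holds at inverse polynomial accuracy and with an interior starting point supplied.

The earlier lower bounds known to us are of three types. Oracle bounds restrict access to the data, for example to gradients or matrix-vector products [Nemirovski & Yudin, 1983, Kornowski & Shamir, 2024]. They do not cover a method that factors the matrix. Bounds for interior methods restrict the steps or the path that is followed [Todd & Ye, 1996, Deza et al, 2008, Mut & Terlaky, 2014]. The P-completeness of linear programming [Dobkin et al, 1979] applies to all methods. In the classical reduction, however, an error may double at every gate, so it explains the dependence on the number of digits and neither square root.

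The closest precursor is [Feige & Kilian, 1997], where low degree polynomials keep errors from growing in a zero-sum game that simulates a long computation. Scaled down, those games are linear programs of quasipolynomial size that simulate polynomial time without exponentially small tolerances. They do not give the exponents studied here. Hardness with a prescribed exponent of parallel time is the subject of [Condon, 1994]. Iterating a hypothetical gain in the exponent of a condition number is an argument used by [Harrow et al, 2009] for quantum linear equation solvers.

Our approach compares two runs of a computation through the probability that their states have the same random hash. This probability can fall only slightly in one step. We write the slack in that inequality as an inner product of short nonnegative vectors. The lengths of the vectors then control the condition number of a convex program, and their dimension controls its size. The passage from factorizations to programs follows [Yannakakis, 1991] and [Gouveia et al, 2013], and its connection with Boolean computation follows [Hrubeš, 2012].

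Section 2 fixes the model, and Section 3 turns factorizations into convex programs. Sections 4 and 5 treat the condition number and the dimension respectively. Section 6 is a summary.

## 2 The Parallel Model

A *circuit* is a Boolean circuit with arbitrary gates of fan-in two. Its size, counting gates and inputs, measures work. Its depth measures parallel time. No uniformity is required. Logarithms have base 2, and quasipolynomial in $S$ means $2^{(\log S)^{O(1)}}$.

We consider three problems. In each, the data and a threshold $\beta$ are integers of absolute value at most $2^B$. The optimal value is promised to be at most $\beta$ or at least $\beta+1$, and the task is to say which.

- $\mathrm{QP}(n,\kappa,B)$ is problem (2), where $M$ is symmetric positive definite of order $n$, with condition number at most $\kappa$.
- $\mathrm{SDP}(n,B)$ is the problem
$$\max_u\ \langle b,u\rangle\quad s.t.\ A(u):=A_0+\sum_{k=1}^m u_kA_k\succeq0 \tag{3}$$
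Here the $A_k$ are symmetric of order $n$, $m\le n^2$, $A_0\succeq I$, and every feasible $u$ satisfies $\|u\|\le2^B$.
- $\mathrm{LP}(n,B)$ is the case of (3) with diagonal matrices, that is, with $n$ linear inequalities.

Put
$$L:=2+B+\log n+\log\kappa$$
with $\kappa=1$ for the last two problems. Thus $L$ measures the length of one entry, not of the whole input. Problem (3) has a bounded feasible set and the interior point $u=0$. Standard path following solves it in $O(\sqrt n\,L)$ Newton steps.

A *register program* with $T$ steps and $W$ registers starts with its input in $W$ one-bit registers. Each step overwrites a prescribed register with a function of two prescribed registers. The result is the final content of the first register.

Our reductions are unconditional. The following assumptions are used only to draw lower bounds from them.

**Assumption 1** *For some $\epsilon>0$, some family of Boolean functions of $\ell$ inputs has circuits of polynomial size, but has no circuits of quasipolynomial size and depth $O(\ell^\epsilon)$.*

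**Assumption 2** *For all $\delta>0$ and $k$ there is a $k'$ with the following property. For infinitely many $T$, some function computed with $T$ steps and at most $(\log T)^{k'}$ registers has no circuit of size $T^k$ and depth $T^{1-\delta}$.*

**Remark 3** *Assumption 1 is a quantitative form of the conjecture that polynomial time cannot be parallelized. If Assumption 2 failed, then $t=\lceil 2^{w^{1/10}}\rceil$ successive squarings modulo an arbitrary $w$-bit number could be done with size $t^{O(1)}$ and depth $t^{1-\delta}$ for some $\delta>0$. The same would hold for iterating any function with circuits of size polynomial in $w$. Time-lock puzzles and delay functions rely on the absence of such speedups [Rivest et al, 1996, Boneh et al, 2018].*

We record the known upper bound for (2) in this model, using the modulus iteration of [van Bokhoven, 1981].

**Lemma 4** *$\mathrm{QP}(n,\kappa,B)$ has circuits of size $2^{O(L)}$ and depth $\sqrt\kappa\,L^{O(1)}$.*

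**Proof**
For $\rho>0$ consider the map
$$w\mapsto(\rho I+M)^{-1}\big((\rho I-M)|w|-q\big)$$
At a fixed point, $z=|w|+w$ satisfies $Mz+q=\rho(|w|-w)$, so $z$ solves (2). If $\rho$ is within a factor 2 of the geometric mean of the extreme eigenvalues of $M$, the map is a contraction with factor $1-1/(2\sqrt\kappa)$.

The eigenvalues lie in $[1/\kappa,n2^B]$, and the fixed point has norm $2^{O(L)}$. Hence $O(\sqrt\kappa L)$ iterations from zero, rounded to $O(L)$ bits, give a feasible point whose value is within $1/2$ of the optimum. Try all $O(L)$ relevant powers of two for $\rho$ in parallel and keep the least value. Inversion and multiplication of integer matrices have polynomial size and polylogarithmic depth [Borodin et al, 1983]. □

## 3 From Factorizations to Convex Programs

A *kernel* is a real function $K(a,a')$ on a product of finite sets. Products and powers of kernels are taken pointwise. The symbol $[\,\cdot\,]$ is 1 for a true statement and 0 otherwise.

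We write $K\in\mathcal L(N,\Gamma)$ if
$$K(a,a')=\langle x(a),y(a')\rangle,\qquad \|x(a)\|^2\le\Gamma,\quad\|y(a')\|^2\le\Gamma$$
for nonnegative vectors of a common dimension at most $N$. We write $K\in\mathcal S(N,\Gamma)$ if this holds for positive semidefinite matrices of order at most $N$, with the trace inner product and the Frobenius norm. Diagonal matrices show that $\mathcal L(N,\Gamma)\subseteq\mathcal S(N,\Gamma)$. Both classes are preserved when the arguments are restricted or substituted.

**Lemma 5**

1. *In either class, if $K_i$ has parameters $(N_i,\Gamma_i)$ and $\lambda_i\ge0$, then $\sum\lambda_iK_i$ has parameters $(\sum N_i,\sum\lambda_i\Gamma_i)$, and $K_1K_2$ has parameters $(N_1N_2,\Gamma_1\Gamma_2)$.*
2. *If $0\le K\le1$ and $K$ depends only on $\pi(a)$ and $\pi(a')$, where $\pi$ takes at most $N$ values, then $K\in\mathcal L(N,N)$.*
3. *If $K\in\mathcal L(N,1)$, then $K^2\in\mathcal S(N,1)$.*

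**Proof**

1. For the sum, take the direct sum of the factors scaled by $\sqrt{\lambda_i}$. For the product, take Kronecker products.
2. Let $x(a)$ be the unit coordinate vector indexed by $\pi(a)$, and let $y(a')$ list the corresponding values of $K$.
3. Use the matrices $x(a)x(a)^t$ and $y(a')y(a')^t$. □

In particular, averaging kernels increases the dimension but not $\Gamma$.

Let $(h_r)_{r\in\mathcal R}$ be a finite family of maps into a finite set $\mathcal V$. Its *collision kernel* is
$$H(a,a'):=\Pr_r\big(h_r(a)=h_r(a')\big)=\langle\phi(a),\phi(a')\rangle,\qquad \phi(a)_{r,v}:=\frac{[h_r(a)=v]}{\sqrt{|\mathcal R|}} \tag{4}$$
The $\phi(a)$ are unit vectors. Together with Lemma 5 this gives
$$H\in\mathcal L(|\mathcal R||\mathcal V|,1),\qquad 1-H\in\mathcal L(|\mathcal R||\mathcal V|,|\mathcal V|) \tag{5}$$

**Definition 6** *Let $f:\{0,1\}^\ell\to\{0,1\}$ be nonconstant, and let $N\ge\ell$ and $\Gamma\ge2$ be integers. A linear certificate of size $(N,\Gamma)$ for $f$ consists of vectors $X(a),\Phi(a)\in\mathbb R^N_+$ with $\|X(a)\|^2\le\Gamma$ and $\|\Phi(a)\|=1$, such that*
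$$\langle X(a),X(a')\rangle+\langle\Phi(a),\Phi(a')\rangle=\tfrac12\qquad\text{whenever } f(a)=1,\ f(a')=0 \tag{6}$$
*We also require $\Phi(a)=\omega\chi(a)$, where $\omega$ is constant and each entry of $\chi(a)$ is the truth value of a system of linear equations in $a$ modulo 2. A semidefinite certificate is defined in the same way with positive semidefinite matrices of order $N$.*

Each entry of $\chi(a)$ has a circuit of size $O(\ell^2)$ and depth $O(\log(2\ell))$. Also $1/N\le\omega\le1$. The vectors $X(a)$ will never have to be computed.

We say that $f$ *reduces* to one of our problems if a circuit of size $2^{O(L)}$ and depth $O(L^2)$ maps $a$ to an instance whose answer is $f(a)$, or always its negation, and whose matrices do not depend on $a$. The implied constants in the next two lemmas are absolute.

**Lemma 7** *If $f$ has a linear certificate of size $(N,\Gamma)$, then $f$ reduces to $\mathrm{QP}(N,128\Gamma^2,B)$ with $B=O(\log(N\Gamma))$.*

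**Proof**
Let $P$ be the orthogonal projector onto the orthogonal complement of the vectors $(X(a),\Phi(a),1)$ with $f(a)=1$. Define
$$F_a(z):=\|P(z,\Phi(a),1)\|^2+\frac{\|z\|^2}{32\Gamma^2} \tag{7}$$
If $f(a)=1$, the first term vanishes at $z=X(a)$, and so $F_a(X(a))\le1/(32\Gamma)$.

If $f(a)=0$, let $y=(X(a),\Phi(a),-\frac12)$. Then $Py=y$ by (6), and $\|y\|^2\le2\Gamma$. For every $z\ge0$ we have $\langle y,(z,\Phi(a),1)\rangle\ge\frac12$. By the Cauchy-Schwarz inequality, the first term of (7) is at least $1/(8\Gamma)$.

It remains to make the data integral. The function $F_a(z)$ is a fixed quadratic form in $(z,\chi(a),1)$. Multiply its symmetric matrix by $\Lambda:=256N^2\Gamma^2$ and round the entries to nearest integers. The rounding error has spectral norm at most $2N$, so the resulting function $\tilde F_a$ satisfies
$$|\tilde F_a(z)-\Lambda F_a(z)|\le2N(\|z\|^2+N+1)$$
The second term of $\Lambda F_a(z)$ is $8N^2\|z\|^2$. It follows that
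$$\min_{z\ge0}\tilde F_a(z)\le16N^2\Gamma\ \text{ if }f(a)=1,\qquad \min_{z\ge0}\tilde F_a(z)\ge24N^2\Gamma\ \text{ if }f(a)=0$$

The matrix of the part of $\tilde F_a$ that is quadratic in $z$ has its eigenvalues in $[4N^2,2\Lambda]$. Its condition number is therefore at most $128\Gamma^2$. The linear coefficients and the constant term are sums of fixed integers selected by the entries of $\chi(a)$. Moving the constant term into the threshold completes the reduction. □

Since $\|Pw\|^2=\min_u\|A^tu+w\|^2$ for a suitable $A$, the function (7) is an exterior penalty of the kind in (1), with free multipliers eliminated and a proximal term added.

**Lemma 8** *If $f$ has a semidefinite certificate of size $(N,\Gamma)$, then $f$ reduces to $\mathrm{SDP}(2N+1,B)$ with $B=O(\log(N\Gamma))$. If the certificate is linear, then $f$ reduces to $\mathrm{LP}(2N+1,B)$.*

**Proof**
Regard vectors as diagonal matrices. Put $n=2N+1$ and $\rho=n\Gamma$, so that $\operatorname{tr}X(a)+\operatorname{tr}\Phi(a)\le\rho$. For $f(a)=1$ define
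$$Z_a:=\operatorname{diag}\big(X(a),\ \Phi(a),\ \rho-\operatorname{tr}X(a)-\operatorname{tr}\Phi(a)\big)\succeq0$$
Parametrize the affine hull of these matrices as $Z(u)=Z(0)+\sum u_kE_k$, where $Z(0)$ is one of them and the $E_k$ are orthonormal. Every $Z(u)$ has trace $\rho$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so each $Z_a$ equals $Z(u)$ for some $u$ with $\|u\|\le2\rho$.

Let $\sigma=1/(12\r)$ with $\r:=\rho$, that is, $\sigma=1/(12\rho)$, and let $\Lambda=60n^2\rho^2$. Obtain $A_0$ and $A_k$ by rounding the entries of $\Lambda(Z(0)+2\sigma I)$ and $\Lambda E_k$ to nearest integers. These matrices are diagonal when the certificate is linear. Rounding changes $A(u)/\Lambda$ by at most $n^2(1+\|u\|)/\Lambda$ in spectral norm. Hence
$$Z(u)+\sigma I\preceq A(u)/\Lambda\preceq Z(u)+3\sigma I\qquad\text{for }\|u\|\le4\rho \tag{8}$$
In particular $A_0\succeq I$.

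Suppose that $u$ is feasible and $\|u\|\le4\rho$. Then $Z(u)+3\sigma I$ and $Z(0)+3\sigma I$ are positive semidefinite with trace $\rho+3\sigma n$. Therefore
$$\|u\|=\|Z(u)-Z(0)\|\le2\rho+6\sigma n\le3\rho$$
The feasible set is convex and contains 0, so all of it lies in the ball of radius $3\rho$. Thus (8) holds at every feasible point.

Let $A(u)_{22}$ be the second diagonal block, and maximize
$$\varphi_a(u):=\langle\Phi(a),A(u)_{22}\rangle/\Lambda$$
If $f(a)=1$, the point representing $Z_a$ is feasible and has $\varphi_a\ge1$, by (8). If $f(a)=0$, put $J=\operatorname{diag}(X(a),\Phi(a),0)$. By (6), $\langle J,Z(u)\rangle=\frac12$ for all $u$. For feasible $u$ this gives
$$\varphi_a(u)\le\langle J,A(u)\rangle/\Lambda\le\tfrac12+3\sigma\rho=\tfrac34$$

Finally, $(\Lambda/\omega)\varphi_a(u)=\langle\chi(a),A(u)_{22}\rangle$ is affine in $u$, and its coefficients are sums of fixed integers selected by $\chi(a)$. Its maxima in the two cases are separated by a fixed interval of length $\Lambda/(4\omega)\ge2$. An integer threshold therefore exists, and it absorbs the constant term. □

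## 4 Dependence on the Condition Number

We construct a linear certificate whose parameter $\Gamma$ is nearly the depth of a given circuit. The values in each layer are hashed by evaluating a polynomial at a random point. The sum-check argument of [Lund et al, 1992], in the layered form of [Goldwasser et al, 2015], relates consecutive layers. What we need in addition is an exact factorization of the slack in that argument, with polylogarithmic weight.

Let $f$ be nonconstant, with a circuit of size at most $S$ and depth at most $D$, where $S\ge4$ and $1\le D\le S$. Put $m=\lceil\log S\rceil$ and index the nodes by elements of $\{0,1\}^m$.

For $0\le\tau\le D$, let $v^a_\tau(k)$ be the value of node $k$ on input $a$ if that node has depth at most $\tau$, and 0 otherwise. Let $v^a_{D+1}(k)=f(a)$ for every $k$. Each entry of $v_{\tau+1}^a$ is a fixed function of two entries of $v_\tau^a$.

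Take a field $\mathbb F$ of characteristic 2 with $p$ elements, $8m\le p\le16m$. Let $\lambda_k$ be the multilinear polynomial in $m$ variables that equals 1 at $k$ and 0 elsewhere on $\{0,1\}^m$. Define
$$V_\tau^a(z):=\sum_k\lambda_k(z)v_\tau^a(k),\qquad H_\tau(a,a'):=\Pr_{z\in\mathbb F^m}\big(V_\tau^a(z)=V_\tau^{a'}(z)\big)$$

**Lemma 9** *For $0\le\tau\le D$,*
$$(1-H_{\tau+1})\big(\tfrac12-H_\tau^2\big)\in\mathcal L(p^{3m+5},p^5)$$

**Proof**
Write $v_{\tau+1}^a(k)=g_k\big(v_\tau^a(i_k),v_\tau^a(j_k)\big)$, with $g_k$ a multilinear polynomial over $\mathbb F$. Set
$$Q^a(z,x,y):=\sum_k\lambda_k(z)\lambda_{i_k}(x)\lambda_{j_k}(y)\,g_k\big(V_\tau^a(x),V_\tau^a(y)\big)$$
This polynomial has degree at most 2 in each coordinate of $(x,y)$. Its sum over $(x,y)\in\{0,1\}^{2m}$ is $V_{\tau+1}^a(z)$.

Choose $z\in\mathbb F^m$ and $r=(x,y)\in\mathbb F^{2m}$ uniformly and independently. For $0\le j\le2m$ let
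$$\sigma_j^a:=\sum_{w\in\{0,1\}^{2m-j}}Q^a(z,r_1,\dots,r_j,w),\qquad d_j:=[\sigma_j^a\ne\sigma_j^{a'}]$$

Fix $j\ge1$ and $z,r_1,\dots,r_{j-1}$. Then $\sigma_j^a=P_j^a(r_j)$ for a polynomial $P_j^a$ of degree at most 2, and $\sigma_{j-1}^a=P_j^a(0)+P_j^a(1)$. If $d_{j-1}=1$, the polynomials $P_j^a$ and $P_j^{a'}$ differ, so they agree on a fraction at most $2/p\le1/(4m)$ of the field. Hence
$$K_j:=d_0\Big(\mathbb E_{r_j}d_j-d_{j-1}+\frac1{4m}\Big)$$
lies in $[0,2]$. It depends on each input only through the pair $(\sigma_0,P_j)$, which takes at most $p^4$ values.

Next fix $z$ and $r$, and put $e=[V_\tau^a(x)=V_\tau^{a'}(x)]\,[V_\tau^a(y)=V_\tau^{a'}(y)]$. If $e=1$, then $d_{2m}=0$. Hence
$$K_*:=d_0(1-d_{2m}-e)$$
lies in $\{0,1\}$. It depends on each input only through $(\sigma_0,V_\tau(x),V_\tau(y))$.

The expectations telescope:
$$\mathbb E\Big(K_*+\sum_{j=1}^{2m}K_j\Big)=\mathbb E\,d_0\big(\tfrac12-e\big)=(1-H_{\tau+1})\big(\tfrac12-H_\tau^2\big)$$
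The last equality holds because $d_0$ depends only on $z$ and $e$ only on $r$. For fixed $(z,r)$, each of the $2m+1$ kernels belongs to $\mathcal L(p^4,2p^4)$. Sum them, average over the $p^{3m}$ choices of $(z,r)$, and use $4m+2\le p$. □

**Lemma 10** *The function $f$ has a linear certificate with $N=2^{O(\log^3S)}$ and $\Gamma=O(D\log^6S)$.*

**Proof**
Let $t=\lceil\log(2D+2)\rceil$, $\eta=2^{-t}$ and $C_\tau=H_\tau^{2t}$. We use the identity
$$C_{\tau+1}-C_\tau+\eta=C_{\tau+1}(1-C_\tau)+\eta C_{\tau+1}+(1-C_{\tau+1})(\eta-C_\tau) \tag{9}$$
together with
$$1-C_\tau=(1-H_\tau)\sum_{j=0}^{2t-1}H_\tau^j,\qquad \eta-C_\tau=\big(\tfrac12-H_\tau^2\big)\sum_{j=0}^{t-1}2^{-(t-1-j)}H_\tau^{2j}$$

By (5), every power $H_\tau^j$ belongs to $\mathcal L(p^{(m+1)j},1)$. The first two terms on the right of (9) therefore have weights at most $2tp$ and $1$. The third term is the kernel of Lemma 9 multiplied by two sums, of weights at most $2t$ and $2$. Consequently
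$$C_{\tau+1}-C_\tau+\eta\in\mathcal L\big(p^{O(mt)},O(tp^5)\big) \tag{10}$$

Restrict to pairs with $f(a)=1$ and $f(a')=0$. Since $V_{D+1}^a$ is the constant $f(a)$, we have $C_{D+1}=0$ on these pairs. Sum (10) over $\tau=0,\dots,D$ and add the nonnegative constant $\frac12-(D+1)\eta$. The result is
$$\tfrac12-C_0\in\mathcal L\big(p^{O(mt)},O(Dtp^5)\big)$$

Let $X(a)$ be the left factor when $f(a)=1$ and the right factor when $f(a)=0$. Let $\Phi(a)$ be the $2t$-fold Kronecker power of the vector (4) for $H_0$. Then (6) holds. The map $a\mapsto V_0^a(z)$ is linear modulo 2, so $\Phi$ has the required form. Pad the vectors with zeros to a common dimension. The stated bounds follow because $m$, $t$ and $p$ are $O(\log S)$. □

Lemmas 7 and 10 give the encoding theorem.

**Theorem 11** *Let a nonconstant function have a circuit of size at most $S$ and depth at most $D$, where $S\ge4$ and $1\le D\le S$. Then it reduces to $\mathrm{QP}(n,\kappa,B)$ with*
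$$\kappa=O(D^2\log^{12}S),\qquad n=2^{O(\log^3S)},\qquad B=O(\log^3S)$$

**Definition 12** *An exponent $\alpha>0$ is attainable if $\mathrm{QP}(n,\kappa,B)$ has circuits of size $2^{L^{O(1)}}$ and depth $\kappa^\alpha L^{O(1)}$.*

**Theorem 13** *The exponent $1/2$ is attainable, and the following statements are equivalent.*

1. *Some $\alpha<1/2$ is attainable.*
2. *Every $\alpha>0$ is attainable.*
3. *For every $\epsilon>0$ there is a $\gamma$ such that every circuit of size $S\ge4$ and depth $D\ge1$ is equivalent to a circuit of size at most $2^{(\log S)^\gamma}$ and depth at most $D^\epsilon(\log S)^\gamma$.*

*Under Assumption 1 all three are false, so $1/2$ is the least attainable exponent.*

**Proof**
The first claim is Lemma 4. Statement 2 clearly implies statement 1.

Suppose that statement 1 holds. Compose the reduction of Theorem 11 with the assumed solver. For some constant $\gamma_0\ge1$, every circuit of size at most $S$ and depth at most $D$ then has an equivalent circuit of size at most $2^{(\log S)^{\gamma_0}}$ and depth at most $D^{2\alpha}(\log S)^{\gamma_0}$.

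This transformation can be applied to its own output. After $k$ applications, the size and depth are at most
$$2^{(\log S)^{\gamma_0^k}}\qquad\text{and}\qquad D^{(2\alpha)^k}(\log S)^{\gamma_0+\gamma_0^2+\dots+\gamma_0^k}$$
Since $2\alpha<1$, a constant $k$ makes $(2\alpha)^k\le\epsilon$. This proves statement 3.

Suppose that statement 3 holds. Applied to the circuit of Lemma 4, it gives size $2^{L^{O(1)}}$ and depth $\kappa^{\epsilon/2}L^{O(1)}$. This proves statement 2.

Finally, for circuits with $D\le S\le\ell^k$, statement 3 gives quasipolynomial size and depth $O(\ell^{2k\epsilon})$ for every $\epsilon>0$. This contradicts Assumption 1. □

## 5 Dependence on the Dimension

To control the dimension we need a more economical hash. The next lemma gives one with collision probability at most $\theta$ and dimension almost as small as $\theta^{-2}$. Its collision bound also has a factorization of subexponential size in the length of the hashed word.

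The hash evaluates a multivariate polynomial many times, and all the evaluations draw their points from one string of random symbols. Different variables read windows of geometrically increasing length. This forces a collision to constrain almost every symbol. Reusing randomness across wide windows is in the spirit of [Ta-Shma, 2017].

**Lemma 14** *For each $\epsilon\in(0,1]$ there is a $\gamma$ with the following property. Let $W\ge1$ and $\Omega=2^{\gamma W^\epsilon}$. There exist $\theta\in[1/\Omega,1/2]$ and a family of maps on $\{0,1\}^W$, linear modulo 2, whose collision kernel $H$ satisfies*

1. *$H\in\mathcal L(\theta^{-2-\epsilon},1)$, through the factorization (4),*
2. *$[a_\nu\ne a'_\nu]\,(\theta-H)\in\mathcal L(\Omega,\Omega)$ for every coordinate $\nu$.*

**Proof**
Fix integers $m>1/\epsilon$ and $s\ge6$ with $2/(1-3/s)\le2+\epsilon$. Put
$$G=s^m,\qquad R=2sG,\qquad k=\max\{G,\lceil W^{1/m}\rceil\}$$
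Let $p$ be the least power of two with $p\ge(4Gk)^s$, and put $\theta=p^{-R(1-3/s)}$. The numbers $m,s,G,R$ depend only on $\epsilon$.

Let $\mathbb F$ be the field with $p$ elements and $\mathbb K$ its extension of degree $G$. Represent the elements of $\mathbb K$ as polynomials over $\mathbb F$ of degree less than $G$. A string of at most $G$ symbols of $\mathbb F$ is identified with the element that has these coefficients. Store the bits of $a$ as coefficients of a polynomial $P_a(\zeta_1,\dots,\zeta_m)$ over $\mathbb K$, of degree less than $k$ in each variable.

*The hash.* The seed is $y\in\mathbb F^R$. For $2G\le j\le R$ let $I_{j,0}=\{j\}$. For $i=1,\dots,m$ let $I_{j,i}$ be the $s^i$ consecutive positions immediately before $I_{j,i-1}$. These windows fit in $\{1,\dots,R\}$, because their total length is at most $2G$. Let $z_{j,i}$ be the restriction of $y$ to $I_{j,i}$.

Let $g^a_{j,0}$ be the polynomial over $\mathbb F$ that represents the element $P_a(z_{j,1},\dots,z_{j,m})$ of $\mathbb K$. Define
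$$h_y(a):=\big(g^a_{j,0}(y_j)\big)_{2G\le j\le R}$$
This map is linear modulo 2. There are $p^R$ seeds and at most $p^R$ values, and $p^{2R}\le\theta^{-2-\epsilon}$. This proves part 1.

*Local data.* Suppose that bit $\nu$ is the coefficient of $\zeta_1^{\nu_1}\cdots\zeta_m^{\nu_m}$. For $1\le i\le m$, let $g^a_{j,i}(\zeta_i)$ be the coefficient of $\zeta_1^{\nu_1}\cdots\zeta_{i-1}^{\nu_{i-1}}$ in
$$P_a(\zeta_1,\dots,\zeta_i,z_{j,i+1},\dots,z_{j,m})$$
For $0\le i\le m$, the polynomial $g^a_{j,i}$ has degree less than $k$. It depends on $y$ only through positions before $I_{j,i}$.

Let $\pi_y(a)$ be the list of all these polynomials. It takes at most $p^{Gk(m+1)R}$ values. It determines $h_y(a)$, and it determines $a_\nu$, which is a coefficient of $g_{j,m}^a$.

Fix $a,a'$ with $a_\nu\ne a'_\nu$, and write $g_{j,i}=g^a_{j,i}-g^{a'}_{j,i}$. For a position $u$, form a set $U_u\subseteq\mathbb F$ as follows. For every $(j,i)$ with $u\in I_{j,i}$ and $g_{j,i}\ne0$, take each string on $I_{j,i}$ that is a root of $g_{j,i}$, and put its symbol at position $u$ into $U_u$.

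Each position lies in at most $2G$ windows, so $|U_u|\le2Gk$. The set $U_u$ depends on $y$ only through $y_1,\dots,y_{u-1}$. Call $u$ a *hit* if $y_u\in U_u$.

*A collision forces many hits.* Suppose that $h_y(a)=h_y(a')$. For each $j$ take the least $i$ with $g_{j,i}\ne0$. It exists because $g_{j,m}\ne0$. Then $g_{j,i}(z_{j,i})=0$, for one of the following reasons.

- If $i=0$, this is the collision in coordinate $j$.
- If $i=1$, the value is the element represented by $g_{j,0}=0$.
- If $i\ge2$, the value is a coefficient of $g_{j,i-1}=0$.

Thus every position of $I_{j,i}$ is a hit. This window has length $s^i$ and ends at most $s^i/(s-1)$ positions before $j$.

Extend each maximal run of hits, of length $l$ say, by $\lfloor l/(s-1)\rfloor$ positions to the right. The extended runs cover every $j$ with $2G\le j\le R$. The number of hits is therefore at least
$$(1-1/s)(R-2G)\ge(1-2/s)R=:R_0$$

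*The factorization.* Put $\xi=2Gk/p\le1$, and for $0\le u\le R$ define
$$Y_u:=2^{R-u}\xi^{R_0}\prod_{v\le u}\Big(1+\frac{[v\text{ is a hit}]}{\xi}\Big)$$
The choice of $p$ gives $Y_0\le(4Gk)^Rp^{-R_0}\le\theta$. By the count of hits, $Y_R\ge[h_y(a)=h_y(a')]$. Moreover
$$Y_{u-1}-\mathbb E(Y_u\mid y_1,\dots,y_{u-1})=\tfrac12Y_{u-1}\Big(1-\frac{|U_u|}{2Gk}\Big)\ge0$$
Consequently $\theta-H(a,a')=\mathbb E_y\psi_y$, where
$$\psi_y:=(\theta-Y_0)+\sum_{u=1}^R\tfrac12Y_{u-1}\Big(1-\frac{|U_u|}{2Gk}\Big)+\big(Y_R-[h_y(a)=h_y(a')]\big)$$

Every term is nonnegative. Since $Y_u\le(2/\xi)^R\le p^R$, we have $\psi_y\le(R+2)p^R$. Set $\psi_y=0$ when $a_\nu=a'_\nu$. For fixed $y$, the kernel $\psi_y$ then depends only on $\pi_y(a)$ and $\pi_y(a')$.

Lemma 5 now gives a factorization of $[a_\nu\ne a'_\nu](\theta-H)$ with both parameters $p^{O(k)}$. Since $\log p=O(\log k)$ and $m>1/\epsilon$, this is $2^{O(W^\epsilon)}$. The same bound holds for $1/\theta$. □

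We apply this hash to the registers of a program. The linear and semidefinite certificates come from the same identity. The saving in the semidefinite case is due to part 3 of Lemma 5, the squaring of inner products that underlies quantum fingerprints [Buhrman et al, 2001].

**Theorem 15** *For each $\epsilon\in(0,1]$ there is a $\gamma$ with the following property. Let a nonconstant $f$ be computed with $T\ge1$ steps and $W$ registers, and put $\Theta=2^{\gamma W^\epsilon}$. Then $f$ reduces to each of*

1. *$\mathrm{SDP}(n,B)$ with $n\le T^{2+\epsilon}\Theta$,*
2. *$\mathrm{LP}(n,B)$ with $n\le T^{3+\epsilon}\Theta$,*
3. *$\mathrm{QP}(n,\kappa,B)$ with $n\le T^{3+\epsilon}\Theta$ and $\kappa\le T^2\Theta$.*

*In each case $B=O(\log(T\Theta))$, with an absolute implied constant.*

**Proof**
Take $H$, $\theta$ and $\Omega$ from Lemma 14. Let $w^\tau(a)$ be the contents of the registers after $\tau$ steps, and put $H_\tau(a,a')=H(w^\tau(a),w^\tau(a'))$.

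Let $t$ be the least positive even integer with $(T+1)\theta^t\le\frac12$. Put $\eta=\theta^t$, $C_\tau=H_\tau^t$ and $N_0=\theta^{-2-\epsilon}\ge4$. Minimality of $t$ gives
$$N_0^t\le(4T\Omega^2)^{2+\epsilon} \tag{11}$$

By Lemma 5, the power $H_\tau^j$ belongs both to $\mathcal L(N_0^j,1)$ and to $\mathcal S(N_0^{\lceil j/2\rceil},1)$. Write
$$\eta-C_\tau=(\theta-H_\tau)\Sigma_\tau,\qquad \Sigma_\tau:=\sum_{j=0}^{t-1}\theta^{t-1-j}H_\tau^j$$
Summing geometric series, we obtain
$$C_\tau,\ \Sigma_\tau\in\mathcal L(N_0^t,2)\cap\mathcal S(4N_0^{t/2},2) \tag{12}$$

Step $\tau+1$ involves at most three registers. Let $\Delta$ indicate that $w^\tau(a)$ and $w^\tau(a')$ differ in at least one of them. If $\Delta=0$, the step leaves the difference of the two states unchanged. By linearity of the hash, $C_{\tau+1}=C_\tau$ in that case. Hence, for all pairs,
$$C_{\tau+1}-C_\tau+\eta=\Delta C_{\tau+1}+\Delta(\theta-H_\tau)\Sigma_\tau+(1-\Delta)\eta \tag{13}$$

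Both $\Delta$ and $1-\Delta$ belong to $\mathcal L(8,8)$. Split $\Delta$ according to the first of these registers in which the states differ. Agreement in the preceding ones is a kernel in $\mathcal L(4,1)$, so part 2 of Lemma 14 gives
$$\Delta(\theta-H_\tau)\in\mathcal L(12\Omega,3\Omega)$$
By (12), the kernel (13) therefore belongs to
$$\mathcal L\big(O(\Omega N_0^t),O(\Omega)\big)\cap\mathcal S\big(O(\Omega N_0^{t/2}),O(\Omega)\big) \tag{14}$$

Now restrict to $f(a)=1$ and $f(a')=0$. The final states differ in the first register, so $\eta-C_T=(\theta-H_T)\Sigma_T$ also belongs to (14). Add it to the sum of (13) over $\tau=0,\dots,T-1$, and add the nonnegative constant $\frac12-(T+1)\eta$. The total is $\frac12-C_0$. By (11),
$$\tfrac12-C_0\in\mathcal L\big(T^{3+\epsilon}\Omega^{O(1)},O(T\Omega)\big)\cap\mathcal S\big(T^{2+\epsilon/2}\Omega^{O(1)},O(T\Omega)\big)$$

These factorizations supply $X$, as in Lemma 10. For the linear certificate take $\Phi(a)=\phi(a)^{\otimes t}$, with $\phi$ from (4). For the semidefinite certificate take $\Phi(a)=\psi\psi^t$, where $\psi=\phi(a)^{\otimes t/2}$ and $\psi^t$ is its transpose. In both cases $\|\Phi(a)\|=1$ and $\langle\Phi(a),\Phi(a')\rangle=C_0(a,a')$. The entries have the required form because the hash is linear modulo 2. Pad with zeros and apply Lemmas 7 and 8. □

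**Theorem 16** *Suppose that Assumption 2 holds, and let $\alpha,\alpha'\ge0$ be constants. There are no circuits of size $2^{O(L)}$ and*

1. *depth $n^\alpha L^{O(1)}$ for $\mathrm{SDP}(n,B)$, if $\alpha<1/2$,*
2. *depth $n^\alpha L^{O(1)}$ for $\mathrm{LP}(n,B)$, if $\alpha<1/3$,*
3. *depth $\kappa^\alpha n^{\alpha'}L^{O(1)}$ for $\mathrm{QP}(n,\kappa,B)$, if $2\alpha+3\alpha'<1$.*

*The size bound $2^{O(L)}$ includes every size polynomial in $n$, $\kappa$ and $B$.*

**Proof**
Suppose that one of these families exists. Define $\delta>0$ by setting $1-3\delta$ equal to $2\alpha$, $3\alpha$ or $2\alpha+3\alpha'$ respectively.

Given any $k'\ge1$, apply Theorem 15 with $\epsilon<\min\{\delta,1/k'\}$. For $W\le(\log T)^{k'}$ we have $\Theta=T^{o(1)}$. For large $T$, therefore, $L=O(\log T)$ with an absolute implied constant.

Composing the reduction with the assumed solver gives circuits of size $T^k$, where $k$ does not depend on $k'$. Their depth is at most
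$$T^{1-3\delta+\epsilon+o(1)}\le T^{1-\delta}$$
for all large $T$. Thus Assumption 2 fails for this $\delta$ and $k$. □

**Remark 17** *The reductions keep the matrices fixed and vary only the linear objective and the threshold. The lower bounds therefore remain valid if the matrices may be preprocessed at no cost, for example to find a preconditioner. They also hold for randomized solvers with error probability at most $1/3$. For a function of $\ell$ inputs, take a majority of $O(\ell)$ independent runs and fix random bits that work for all $2^\ell$ inputs.*

**Remark 18** *Theorem 16 places no restriction on the barrier, the weights, the neighborhood or the step rule of an interior method. It applies whenever one iteration has polynomial size and depth $L^{O(1)}$, which allows polynomially many matrix inversions in parallel. The instances in its proof can be taken with $B=O(\log n)$.*

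**Remark 19** *The bound for linear programs does not match the upper exponent $1/2$. Each of the $T$ steps uses a kernel with unit diagonal and off-diagonal entries $O(1/T)$. When there are more than $T^2$ states, such a matrix has rank at least $T^{2-o(1)}$ [Alon, 2009]. A better hash alone would therefore not raise the exponent in this construction.*

## 6 Summary

We have encoded general computations in convex programs with nearly the smallest condition number, and for semidefinite programs nearly the smallest order, that the known parallel methods permit unless computation itself can be accelerated.

For quadratic programs on the orthant, with quasipolynomial work and polylogarithmic dependence on the dimension, any exponent of $\kappa$ below $1/2$ is equivalent to a general reduction of circuit depth. Under Assumption 2 and with polynomial work, the exponent $1/2$ of interior methods is optimal for semidefinite programs. For linear programs the same assumption gives the lower exponent $1/3$. The gap between $1/3$ and $1/2$ remains open.
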